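# SHARP DECAY RATES FOR SPURIOUS CANONICAL CORRELATIONS WITH INDEPENDENT PREDICTORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* In a regression with $K$ indices, inverse regression has at most $K$ nonzero canonical correlations if the predictors satisfy a linearity condition. Independent non-normal predictors need not satisfy it. For fixed $K$, we determine how large the $j$-th squared population canonical correlation can then be, over all numbers of predictors, all indices and all links. The predictors are independent and standardized, and each has a density component bounded below on some interval, with uniform constants. Under a bounded exponential moment, the logarithm of the worst case is of order $-j$ for $K=1$, and is asymptotic to $-(1-1/K)(K!\,j)^{1/K}\log j$ for $K\ge2$. Chi-square predictors attain these rates. Under a bounded moment of order $\nu>2$, the worst case has exact order $j^{-(\nu-2)(1/2+1/K)}$.

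*Key words and phrases:* Canonical correlation, dimension reduction, heavy tails, linearity condition, nonlinear confounding, sliced inverse regression.

## 1. Introduction

Let a real response $y$ depend on a predictor $x\in\mathbb R^p$ through $K$ linear combinations:
$$
y\perp x\mid T,\qquad T=(x^T\beta_1,\ldots,x^T\beta_K)^T. \tag{1.1}
$$
Put $\Sigma=\mathrm{Cov}(x)$ and $\Delta=\mathrm{Cov}\{E(x|y)\}$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma^{-1/2}\Delta\Sigma^{-1/2}$. These are the squared canonical correlations between $x$ and the functions of $y$. Sliced inverse regression (Li (1991)) estimates them with step functions, and the CANCOR method of Fung, He, Liu and Shi (2002) with splines. The associated tests aim at the number $K^*$ of nonzero eigenvalues. If $E(x|T)$ is affine in $T$, which is the linearity condition, then $K^*\le K$.

Case 3 in the simulations of Fung et al. (2002) shows that independence of the predictors does not secure this inequality. The predictors there are independent signed chi-square variables and $K=1$, yet $K^*=2$, and the tests mostly select two dimensions. The extra correlation need not be small. For independent standard exponential $x_1,x_2$ and $y=x_1-x_2$, we have $E(x_1+x_2|y)=|y|+1$, so $\lambda_2=1/2$. We ask what remains of $K^*\le K$ for such designs when $p$ is unrestricted.

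Li (1997) studied this kind of nonlinear confounding. Hall and Li (1993), Leeb (2013) and Steinberger and Leeb (2018) showed that the linearity condition holds approximately for *most* indices when $p$ is large. Their results say nothing about a given index. For one index, Goldstein and Wei (2019) bounded the bias of a linear estimator by the distance of the predictors from normality. Huang, Tian and Lin (2023) studied the decay of the last genuine eigenvalue $\lambda_K$ as $K$ grows. None of these works gives a rate of decay in $j$ for the spurious eigenvalues $\lambda_j$, $j>K$, and we know of no earlier sharp rate for independent predictors.

We show that $K^*$ can equal $p$. However, under a moment bound and a mild condition excluding discrete predictors, $\lambda_j$ decays at a rate free of $p$, the indices and the link. We find that rate and give matching examples. Among light-tailed predictors, the chi-square law of Case 3 is asymptotically a worst case on the logarithmic scale.

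Section 2 gives the conditions and Section 3 the main results. Section 4 counts the correlations above a threshold, and Section 5 describes the extremal designs. Concluding remarks are in Section 6 and all proofs in Section 7.

## 2. Canonical Correlation without Linearity

Write $T=\sum_{i=1}^p\theta_ix_i$, where $\theta_i\in\mathbb R^K$ collects the coefficients of the $i$-th predictor. Set $\lambda_j=0$ for $j>p$. For constants $R\ge1$ and $\nu>2$, consider the following conditions.

(C1) The $x_i$ are independent, with mean zero and variance one.

(C2) For each $i$, the law of $x_i$ is at least $R^{-1}$ times Lebesgue measure on some interval of length $R^{-1}$.

(C3) $E\exp(|x_i|/R)\le R$ for each $i$.

(C4) $E|x_i|^\nu\le R$ for each $i$.

The laws may differ, and they may have atoms or unbounded densities. Canonical correlations are affine invariant, so our results also cover every invertible affine image of such a vector.

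Fix $K$ and $R$. Let $\bar\lambda_j^{\exp}$ be the supremum of $\lambda_j$ over all $p$ and all models (1.1) satisfying (C1)–(C3). Let $\bar\lambda_j^{\rm sym}$ be the same supremum when every $x_i$ is also symmetric. Let $\bar\lambda_j^{(\nu)}$ be the supremum under (C1), (C2) and (C4).

**Remark 2.1.** Without (C2) there is no decay. If the $x_i$ are independent random signs, then $y=\sum_i2^{-i}x_i$ determines $x$, and $\lambda_p=1$.

**Remark 2.2.** Independence cannot be weakened to zero correlation. Take $x_i=\sqrt2\cos(iU)$ with $U$ uniform on $(0,\pi)$. These variables are bounded and uncorrelated and satisfy (C2), but $y=x_1$ determines $x$.

## 3. Worst-Case Decay

We write $a_j\asymp b_j$ if the ratio lies between two positive constants depending only on $K$, $R$ and $\nu$.

**Theorem 1.** *Fix $K$, and fix $R$ larger than a suitable absolute constant.*

(i) *If $K=1$, there are $c,C>0$ such that $ce^{-Cj}\le\bar\lambda_j^{\exp}\le Ce^{-cj}$ for all $j\ge1$.*

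(ii) *If $K\ge2$, then as $j\to\infty$,*
$$
\log\bar\lambda_j^{\exp}=-\Big(1-\frac1K\Big)(K!\,j)^{1/K}\{\log j+O(\log\log j)\}. \tag{3.1}
$$

(iii) *If $K\ge2$, then (3.1) holds for $\bar\lambda_j^{\rm sym}$ with $K!$ replaced by $2\cdot K!$.*

*The lower bounds hold with i.i.d. standardized $\chi_1^2$ predictors in* (i) *and* (ii), *and with i.i.d. standardized Laplace predictors in* (iii).

**Theorem 2.** *Fix $K\ge1$, $\nu>2$ and $R\ge\max(8,1+2^\nu)$. Then*
$$
\bar\lambda_j^{(\nu)}\asymp j^{-(\nu-2)(1/2+1/K)}. \tag{3.2}
$$
*The lower bound holds with $p=O(j)$ symmetric i.i.d. predictors, whose law depends on $j$.*

The upper bounds hold for every $R\ge1$. They also apply to the population version of CANCOR with any knots, since projecting $x$ on a spline space gives a covariance matrix no larger than $\Delta$.

The two rates have different sources. With light tails, the cumulants of order $k+1$ create correlations with polynomials of degree $k$ in $T$. There are about $r^K/K!$ monomials of degree at most $r$, which explains the constant in (3.1). Symmetry removes half of them. With heavy tails, one extreme predictor can move $T$ far enough to reveal which predictor it was. Symmetry does not change the order in that case.

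## 4. Counting Dimensions

A correlation of size $n^{-1/2}$ is the usual scale of sampling error with $n$ observations. Let $\bar K_n$ be the largest possible number of population canonical correlations exceeding $n^{-1/2}$. Inverting the rates above gives the following.

**Corollary 1.** *Assume* (C1) *and* (C2), *with $K$ fixed and $R$ as in the relevant theorem. Under* (C4),
$$
\bar K_n\asymp n^{2K/\{(\nu-2)(K+2)\}}.
$$
*Under* (C3), *$\bar K_n\asymp\log n$ for $K=1$, while for $K\ge2$,*
$$
\bar K_n\sim\frac1{K!}\left\{\frac{\log n}{(K-1)\log\log n}\right\}^K .
$$

Fung et al. (2002) assume moments of order $4+\delta$. With a uniform bound on that moment, a single-index model satisfying (C1) and (C2) can have of order $n^{2/(6+3\delta)}$ correlations above $n^{-1/2}$, and no more. With an exponential moment the count falls to order $\log n$.

## 5. Two Extremal Examples

We specify $x$ and $T$. Lemma 7.1 then supplies a scalar response from an additive model.

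**Example 1 (light tails).** Let the $x_i$ be i.i.d. $(\chi_1^2-1)/\sqrt2$, and let $\mathcal P_r$ be spanned by the monomials on $\mathbb R^K$ of degrees $1,\ldots,r$. In the symmetric version, use the standardized Laplace law and keep only odd degrees. Put $p=d_r=\dim\mathcal P_r$. Choose $\theta_1,\ldots,\theta_p\in[-1,1]^K$ to maximize $|\det\{P_a(\theta_i)\}|$, where $(P_a)$ is the monomial basis. These are the classical Fekete points. We show that
$$
\mathrm{Cov}\{E(x|T)\}\succeq(cr/p)^rI_p. \tag{5.1}
$$
In particular, all $p$ canonical correlations are nonzero.

**Example 2 (heavy tails).** Let $h$ be a large integer and $p=h^K$. Let the $\theta_i$ run through $\{1+1/h,1+2/h,\ldots,2\}^K$. Put $M=Dh\sqrt p$, with $D$ a large constant, and $\pi=M^{-\nu}$. Set
$$
x_i=M\delta_i+(1-|\delta_i|)U_i,
$$
with all variables independent. Here $\delta_i=\pm1$ with probability $\pi/2$ each, and $\delta_i=0$ otherwise. The $U_i$ are uniform on $[-a,a]$, where $a\in[1,2]$ makes the variance of $x_i$ one. Conditions (C1), (C2) and (C4) hold for $R$ as in Theorem 2. We show that at least $cp$ eigenvalues of $\mathrm{Cov}\{E(x|T)\}$ exceed $cM^{2-\nu}$.

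## 6. Concluding Remarks

Under (C1), (C2) and a moment bound, the rank bound $K^*\le K$ is replaced by a decay bound, and Theorems 1 and 2 show how strong that bound can be. Independence does not make $\lambda_{K+1}$ small, but it limits the number of sizeable correlations regardless of $p$.

The results concern population quantities, and we make no claim about the finite-sample behavior of any test. We have not found the best constant in the exponent in Theorem 1(i), or the dependence on $K$ of the unspecified constants.

## 7. Proofs

Constants $c,C>0$ depend only on $K,R,\nu$ and may change between occurrences. We write $\|Y\|_q=(E|Y|^q)^{1/q}$. Let $\lambda_j(T)$ be the eigenvalues of $\mathrm{Cov}\{E(x|T)\}$. Predictors with $\theta_i=0$ contribute nothing to this matrix, so we delete them. The theorems rest on two lemmas, proved at the end of the section.

**Lemma 7.1.** *Under* (C1) *and (1.1), $\lambda_j\le\lambda_j(T)$. Conversely, there are responses $y=\sum_{k=1}^Kg_k(x^T\beta_k)+e$, with $e$ independent of $x$, for which all $\lambda_j$ are arbitrarily close to $\lambda_j(T)$. After a monotone transformation, such a response is uniform on $(0,1)$, and $E(x|y=v)$ has a bounded derivative.*

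The last statement places our examples under Conditions (A3) and (A4) of Fung et al. (2002). The derivative bound depends on the example.

The second lemma splits the predictors into two groups, each smoothed by the predictors outside it. Its proof uses a splitting and integration by parts device; see Bally and Caramellino (2016).

**Lemma 7.2.** *Assume* (C1) *and* (C2), *and let $m\ge1$ be an integer. There are a partition $A_0,A_1,A_2$ of the indices with $|A_0|\le Km$, and Bernoulli variables $\varepsilon=(\varepsilon_i)$ with the pairs $(x_i,\varepsilon_i)$ independent, such that the following holds for each nonempty $A\in\{A_1,A_2\}$. Put*
$$
T_A=\sum_{i\in A}\theta_ix_i,\qquad S=T-T_A,\qquad\mathcal E=\mathrm{span}\{\theta_i:i\in A\}.
$$
*There are a Euclidean norm $|\cdot|$ on $\mathcal E$ and an event $\mathcal G_A$, determined by $(\varepsilon_i)_{i\notin A}$, with*
$$
\max_{i\in A}|\theta_i|^2\le K/m,\qquad\sum_{i\in A}|\theta_i|^2\le K,\qquad P(\mathcal G_A^c)\le Ce^{-cm}. \tag{7.1}
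$$
*On $\mathcal G_A$, for $g\in C_c^\infty(\mathbb R^K)$, $t\in\mathbb R^K$, $1\le k\le cm$ and unit vectors $e_1,\ldots,e_k\in\mathcal E$,*
$$
\big|E\{\partial_{e_1}\cdots\partial_{e_k}g(t+S)\mid\varepsilon\}\big|\le(Ck)^{k/2}\big[E\{g^2(t+S)\mid\varepsilon\}\big]^{1/2}. \tag{7.2}
$$

We record some consequences. Define $G(t)=E\{g(t+S)1_{\mathcal G_A}\}$ on $\mathcal E$. By (7.2), with $0^0=1$,
$$
|\partial_{e_1}\cdots\partial_{e_k}G(t)|\le(Ck)^{k/2}\{Eg^2(t+S)\}^{1/2},\qquad0\le k\le cm. \tag{7.3}
$$
If $Y$ is a function of $(x_i)_{i\in A}$, it is independent of $\mathcal G_A$. The Cauchy–Schwarz inequality then gives
$$
|E\{Yg(T)\}-E\{YG(T_A)\}|\le Ce^{-cm}\|Y\|_2\|g(T)\|_2. \tag{7.4}
$$

Call $g\in C_c^\infty$ a *$B$-test function* if $\|g(T)\|_2\le1$ and $|g|\le B$. For $q>2$,
$$
\|E(Y|T)\|_2\le\sup_g|E\{Yg(T)\}|+\|Y\|_qB^{2/q-1}, \tag{7.5}
$$
where the supremum is over $B$-test functions. Indeed, if $q'$ is conjugate to $q$ and $\|g(T)\|_2\le1$, then $E\{|g(T)|^{q'}1(|g(T)|>B)\}\le B^{q'-2}$. The bounded part of $g$ is an $L^2$ limit of $B$-test functions.

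Finally, by the Courant–Fischer theorem, $\lambda_j(T)\le s$ whenever $\|E(u^Tx|T)\|_2^2\le s$ for all unit $u$ satisfying some fixed set of fewer than $j$ linear constraints.

**Proof of Theorem 1: upper bounds.** Let $\psi_i(z)=\sum_{k\ge1}\psi_{ik}z^k$ be the logarithmic derivative of $\phi_i(z)=Ee^{zx_i}$. By (C3), $E|x_i|^l\le R^{l+1}l!$. Hence $|\phi_i-1|\le1/2$ on a fixed complex disc, and $|\psi_{ik}|\le C^k$.

We use a cumulant expansion of the kind given by Barbour (1986). For smooth $F$ and $k_0\ge1$,
$$
\Big|E\{x_iF(x_i)\}-\sum_{1\le k<k_0}\psi_{ik}EF^{(k)}(x_i)\Big|\le C^{k_0}\sup|F^{(k_0)}|. \tag{7.6}
$$
The left side vanishes for polynomials of degree less than $k_0$, as comparison of coefficients in $\phi_i'=\psi_i\phi_i$ shows. We may therefore replace $F$ by its Taylor remainder at zero. The $k$-th derivative of that remainder is at most $|x|^{k_0-k}\sup|F^{(k_0)}|/(k_0-k)!$. The moment bounds now give (7.6).

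Apply Lemma 7.2 with $m$ large. Let $u$ be a unit vector that vanishes on $A_0$ and satisfies
$$
\sum_iu_i\psi_{i,|\alpha|}\theta_i^\alpha=0,\qquad1\le|\alpha|\le r, \tag{7.7}
$$
in the original coordinates of $\mathbb R^K$. There are at most $Km+d_r$ constraints, with $d_r$ as in Example 1. For symmetric predictors $\psi_i$ is odd, so the symmetric version of $d_r$ applies.

Let $g$ be a $B$-test function. For $i\in A$ and an event $\mathcal F\subset\mathcal G_A$ determined by $\varepsilon$, put $D_{ik}(\mathcal F)=E\{\partial_{\theta_i}^kg(T)1_{\mathcal F}\}$. Given $\varepsilon$, the vectors $T_A$ and $S$ are independent. Thus (7.2) and (7.1) give
$$
|D_{ik}(\mathcal F)|\le(Ck)^{k/2}|\theta_i|^kP(\mathcal F)^{1/2},\qquad\sum_{i\in A}|u_i||\theta_i|^k\le\sqrt m\,(K/m)^{k/2}.
$$
Consequently, for a large constant $C_1$,
$$
\sum_{i\in A}|u_i\psi_{ik}D_{ik}(\mathcal F)|\le a_kP(\mathcal F)^{1/2},\qquad a_k=\sqrt m\,(C_1k/m)^{k/2}. \tag{7.8}
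$$
Take $k_0=\lfloor c_1m\rfloor$, with $c_1\le1$ so small that (7.2) applies and $C_1c_1\le e^{-2}$. For $k\le k_0$, the sequence $a_k$ decreases and is at most $\sqrt m\,e^{-k}$.

Apply (7.6) to $F(v)=E\{G(T_A)|x_i=v\}$. For this function $EF^{(k)}(x_i)=D_{ik}(\mathcal G_A)$, and (7.3) gives $\sup|F^{(k_0)}|\le B(Ck_0)^{k_0/2}|\theta_i|^{k_0}$. With (7.4) and $C_1$ large enough,
$$
\sum_{i\in A}u_iE\{x_ig(T)\}=\sum_{k<k_0}\sum_{i\in A}u_i\psi_{ik}D_{ik}(\mathcal G_A)+O(Ba_{k_0}+e^{-cm}).
$$
By (7.8), replacing $\mathcal G_A$ by $\mathcal G=\mathcal G_{A_1}\cap\mathcal G_{A_2}$ costs $O(e^{-cm})$. For an empty group we take the sure event.

Now add the two groups. The $k$-th term becomes
$$
\sum_{|\alpha|=k}\frac{k!}{\alpha!}\Big(\sum_iu_i\psi_{ik}\theta_i^\alpha\Big)E\{\partial^\alpha g(T)1_{\mathcal G}\}.
$$
It vanishes for $k\le r$ by (7.7), and is at most $2a_r$ in absolute value for $r<k<k_0$. Take $B=e^{k_0/2}$ and use (7.5) with $\|u^Tx\|_4\le C$. We obtain
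$$
\lambda_j(T)\le Cm^3(C_1r/m)^r+Ce^{-cm}\quad\text{if }1\le r\le c_1m\text{ and }j>Km+d_r. \tag{7.9}
$$

For $K=1$, take $m=\lfloor j/3\rfloor$ and $r=\lfloor c_1m\rfloor$. This gives $Ce^{-cj}$.

For $K\ge2$, we have $d_r=r^K/\chi+O(r^{K-1})$, where $\chi=K!$ in general and $\chi=2\cdot K!$ in the symmetric case. Take $m=\lfloor j/\log j\rfloor$ and the largest $r$ with $Km+d_r<j$. Then
$$
r=(\chi j)^{1/K}\{1+O(1/\log j)\},\qquad\log\frac m{C_1r}=\Big(1-\frac1K\Big)\log j+O(\log\log j).
$$
The term $e^{-cm}$ is negligible, so (7.9) and Lemma 7.1 give the upper bounds in (ii) and (iii).

**Proof of Theorem 1: lower bounds.** Consider Example 1. By maximality of the determinant, the Lagrange polynomials $\ell_i\in\mathcal P_r$, defined by $\ell_i(\theta_k)=1(i=k)$, are bounded by one on the cube. Bernstein's polynomial growth inequality, applied in each variable, bounds them by $(1+\sqrt2)^{Kr}$ on the unit polydisc. Their coefficients therefore have absolute sum at most $C^r$. Since $u_i=\sum_ku_k\ell_i(\theta_k)$ and $p\le C^r$,
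$$
|u|\le C^r\max_\alpha\Big|\sum_iu_i\theta_i^\alpha\Big|, \tag{7.10}
$$
where $\alpha$ runs over the monomials of $\mathcal P_r$.

Here $\psi(z)=z/(1-\sqrt2z)$ for the chi-square law, and $\psi(z)=z/(1-z^2/2)$ for the Laplace law. In both cases $\psi_k\ge2^{-k}$ for every degree $k$ occurring in $\mathcal P_r$.

Put $\tau=c(r/p)^{1/2}$, and note that $r\le2p$. For $s\in\mathbb C^K$ with $\max_k|s_k|\le\tau$, independence gives
$$
\Phi(s):=\sum_iu_i\psi(s^T\theta_i)=\frac{E\{E(u^Tx|T)e^{s^TT}\}}{Ee^{s^TT}}.
$$
Near zero, $|\log\phi(z)|\le C|z|^2$. Both $\|e^{s^TT}\|_2$ and $|Ee^{s^TT}|^{-1}$ are therefore at most $e^{Cp\tau^2}\le C^r$. Thus $|\Phi(s)|\le C^r\|E(u^Tx|T)\|_2$.

The coefficient of $s^\alpha$ in $\Phi$ is $\psi_{|\alpha|}(|\alpha|!/\alpha!)\sum_iu_i\theta_i^\alpha$. Cauchy's estimate and (7.10) give
$$
|u|\le C^r\tau^{-r}\|E(u^Tx|T)\|_2,
$$
which is (5.1).

Take the smallest $r$ with $d_r\ge j$. For $K=1$ we have $p=r=j$. For $K\ge2$ we have $p\sim j$ and $r=(\chi j)^{1/K}+O(1)$. Now (5.1) and Lemma 7.1 give all three lower bounds. ∎

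**Proof of Theorem 2: upper bound.** Apply Lemma 7.2 with $m$ large, and set
$$
\eta=(K/m)^{1/2},\quad\rho=m^{1/K},\quad M=\rho\sqrt m,\quad\kappa=m^{-1/(8\nu K)},\quad L=\lceil12\nu^2K\rceil.
$$
Then $\kappa\rho\ge1$, $\kappa^{-\nu}\le M^{1/4}$ and $\kappa^L+\eta^L\le CM^{-\nu}$.

Fix a nonempty $A\in\{A_1,A_2\}$. We give at most $Cm$ linear constraints under which every unit $u$ supported on $A$ satisfies
$$
\|E(u^Tx|T)\|_2^2\le CM^{2-\nu}. \tag{7.11}
$$
Imposing these for both groups, together with $u=0$ on $A_0$, gives $\lambda_j(T)\le CM^{2-\nu}$ for $j>Cm$. This is the required bound.

For $i\in A$, let $M_i=\min(M,\kappa\rho/|\theta_i|)$, so that $M_i\ge c\kappa M$. Put $\mu_i=E(x_i\mid|x_i|\le M_i)$ and
$$
v_i=(x_i-\mu_i)1(|x_i|\le M_i),\qquad w_i=(x_i-\mu_i)1(|x_i|>M_i).
$$
Then $x_i=v_i+(\mu_i+w_i)$, and both terms are centered. Also $|w_i|\le2|x_i|$ and $Ew_i^2\le4RM_i^{2-\nu}$.

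Let $A'=\{i\in A:M_i<M\}$. The sum of $u_i(\mu_i+w_i)$ over $A\setminus A'$ has variance at most $CM^{2-\nu}$. Impose $\sum_{i\in A'}u_i\mu_i=0$. It remains to treat
$$
V=\sum_{i\in A}u_iv_i,\qquad W=\sum_{i\in A'}u_iw_i.
$$
For a given $g$, write
$$
H(z)=EG(z+T_A),\qquad H_i(z)=EG(z+T_A-\theta_ix_i).
$$

*Step 1: the bounded part.* Let $g\in C_c^\infty$ with $|g|\le1$. By (7.3), the derivatives of $H$ and $H_i$ up to order $L+1$ are bounded by $C$. Since $Ev_i=0$,
$$
E\{v_iG(T_A)\}=E\big[v_i\{H_i(\theta_ix_i)-H_i(\theta_i\mu_i)\}\big]=\int\langle\theta_i,\nabla H_i\rangle\,d\tau_i.
$$
The last equality comes from integrating along the segment from $\theta_i\mu_i$ to $\theta_ix_i$. The positive measure $\tau_i$ does not depend on $g$, has mass $Ev_i^2\le1$, and is supported in $|z|\le\kappa\rho$.

We next replace $H_i$ by the common function $H$. Define
$$
P_if(z)=Ef\{z+\theta_ix_i1(|x_i|\le M_i)\},\qquad D_i=\mathrm{Id}-P_i.
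$$
Since $H(z)=EH_i(z+\theta_ix_i)$,
$$
\sup|P_i\nabla H_i-\nabla H|\le CP(|x_i|>M_i)\le CM^{1/4-\nu}.
$$
The operator $D_i^L$ is an average of $L$-fold finite differences with independent increments of mean length at most $\eta$. Hence $\sup|D_i^L\nabla H_i|\le C\eta^L$. The identity $\mathrm{Id}=\sum_{l=0}^{L-1}D_i^lP_i+D_i^L$ now gives, uniformly,
$$
\nabla H_i=\sum_{l=0}^{L-1}D_i^l\nabla H+O(M^{1/4-\nu}).
$$
By (7.1), $\sum_i|u_i||\theta_i|\le\sqrt K$. Therefore
$$
E\{VG(T_A)\}=\int\langle\nabla H,d\sigma_u\rangle+O(M^{1/4-\nu}).
$$
Here the vector measure $\sigma_u$ is linear in $u$ and does not depend on $g$. It has total variation at most $C$ and is supported in $|z|\le L\kappa\rho$.

Cover this ball by at most $C\rho^K=Cm$ disjoint cubes of side $\kappa$. Require each component of $\sigma_u$ to annihilate, on each cube, the polynomials of degree less than $L$. These are at most $Cm$ constraints. Taylor's formula then bounds the integral by $C\kappa^L$. Using (7.4) and taking the supremum over $g$, we get
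$$
\|E(V|T)\|_1\le CM^{1/4-\nu}.
$$
Since $|v_i|\le2M$, Hoeffding's inequality gives $\|V\|_q\le C\sqrt q\,M$. By Hölder's inequality,
$$
\|E(V|T)\|_2^2\le\|E(V|T)\|_1^{(q-2)/(q-1)}\|V\|_q^{q/(q-1)}.
$$
The resulting exponent of $M$ tends to $5/4-\nu$ as $q\to\infty$. A large fixed $q$ thus gives $\|E(V|T)\|_2^2\le CM^{2-\nu}$.

*Step 2: local comparison.* We have $W=\sum_{i\in A'}u_i(\mu_i+w_i)$, so $\|W\|_\nu\le C$ by the Marcinkiewicz–Zygmund inequality. By (7.4) and (7.5), it suffices to prove
$$
|E\{WG(T_A)\}|\le CM^{1-\nu/2} \tag{7.12}
$$
for $B$-test functions with $B=M^\nu$. Fix one, and put
$$
\gamma(t)^2=1+Eg^2(t+S),\qquad\gamma_i(z)^2=E\gamma^2(z+T_A-\theta_ix_i).
$$

First, in orthonormal coordinates on $\mathcal E$,
$$
|\partial^\alpha G(t+z)|\le C\gamma(t)\qquad(|z|\le2,\ |\alpha|\le L). \tag{7.13}
$$
To see this, expand $\partial^\alpha G$ about $t$, with remainder of order $k=\lfloor\sqrt m\rfloor$. By (7.3), the term of order $l$ is at most $\gamma(t)\{C(l+L)\}^{(l+L)/2}2^l/l!$, and these bounds are summable. The remainder is at most $B\{C(k+L)\}^{(k+L)/2}2^k/k!$, which tends to zero. Since $\gamma\ge1$, (7.13) follows. Averaging gives the same inequality with $H_i$ and $\gamma_i$ in place of $G$ and $\gamma$.

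Second, for $i,k\in A$ and $|z-z'|\le1$,
$$
|H_i(z)-H_k(z)|\le C\eta\{\gamma_i(z)+\gamma_k(z')\}. \tag{7.14}
$$
Assume $i\ne k$. Put $Y=\theta_ix_i$ and $Z=T_A-\theta_ix_i-\theta_kx_k$, so that $H_k(z)=EG(z+Z+Y)$. We have $E|Y|^2\le\eta^2$, and hence $P(|Y|>1)\le\eta^2\le1/2$. By (7.13), the Cauchy–Schwarz inequality and independence,
$$
\begin{aligned}
E\{|G(z+Z+Y)-G(z+Z)|;|Y|\le1\}&\le CE\{|Y|\gamma(z'+Z+Y)\}\le C\eta\gamma_k(z'),\\
E\{|G(z+Z+Y)|;|Y|>1\}&\le C\eta\gamma_k(z'),\\
E\{|G(z+Z)|;|Y|>1\}&\le2\eta^2E\{|G(z+Z)|;|Y|\le1\}\le C\eta^2\gamma_k(z').
\end{aligned}
$$
Thus $|H_k(z)-EG(z+Z)|\le C\eta\gamma_k(z')$. Exchanging $i$ and $k$ and taking $z'=z$ gives the corresponding bound for $H_i$. This proves (7.14).

*Step 3: the large values.* For $i\in A'$, the variable $w_i$ vanishes unless $|\theta_ix_i|>\kappa\rho$. For each integer $0\le s\le\log_2(1/\kappa)$, divide the shell $2^{-s-1}\rho<|z|\le2^{-s}\rho$ into cells of diameter at most $2^{-s/2}$. The total number of cells is at most
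$$
C\sum_s(1+2^{-s/2}\rho)^K\le Cm.
$$
For each cell $Q$ and each polynomial $P$ of degree less than $L$, impose
$$
\sum_{i\in A'}u_iE\{w_iP(\theta_ix_i)1(\theta_ix_i\in Q)\}=0. \tag{7.15}
$$
These are at most $Cm$ constraints, and they do not depend on $g$.

For each $Q$, choose $(k,z')\in A'\times Q$ such that $\gamma_k(z')$ is at most twice its infimum over $A'\times Q$. Let $P_Q$ be the Taylor polynomial of $H_k$ at $z'$ of degree $L-1$. By (7.13) and (7.14), for all $i\in A'$ and $z\in Q$,
$$
|H_i(z)-P_Q(z)|\le C\omega(z)\gamma_i(z),\qquad\omega(z)=\eta+\min(1,|z|/\rho)^{L/2}.
$$
For $|z|>\rho$ we use $|H_i(z)|\le\gamma_i(z)\le\omega(z)\gamma_i(z)$.

Let $N=\sum_{i\in A'}1(|x_i|>M_i)$, and note that $\gamma_i(\theta_ix_i)^2=1+E\{g^2(T)|x_i\}$. We have $E\{WG(T_A)\}=\sum_iu_iE\{w_iH_i(\theta_ix_i)\}$. By (7.15) and the Cauchy–Schwarz inequality,
$$
|E\{WG(T_A)\}|^2\le C\max_{i\in A'}E\{w_i^2\omega^2(\theta_ix_i)\}\cdot E\big[N\{1+g^2(T)\}\big]. \tag{7.16}
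$$
Since $L\ge\nu-2$, the maximum is at most
$$
C\eta^2(\kappa M)^{2-\nu}+C\max_iE\{x_i^2(\eta|x_i|/\rho)^{\nu-2}\}\le CM^{2-\nu}.
$$

For the last factor, (7.1) and $\kappa\rho\ge1$ give $EN\le R\sum_i|\theta_i|^\nu\le C\eta^{\nu-2}$. By independence, for every integer $l\ge1$,
$$
E(N;N>l)\le E\{N(N-1)\cdots(N-l)\}\le(EN)^{l+1}.
$$
For a large fixed $l$, this is at most $B^{-2}$. The last factor in (7.16) is then at most $2l+2$. This proves (7.12), and hence (7.11).

**Proof of Theorem 2: lower bound.** We use the notation of Example 2. Put $U_i'=(1-|\delta_i|)U_i$ and $Z=\sum_i\theta_iU_i'$, so that $T=M\sum_i\delta_i\theta_i+Z$. Hoeffding's inequality gives
$$
P(|Z|_\infty\ge t\sqrt p\mid\delta)\le2Ke^{-t^2/32}.
$$
Choose $D\ge1$ so that this is at most $1/2$ at $t=D/2$. As $h\to\infty$, the probability that $|Z|_\infty\ge M/2$ is smaller than every power of $1/h$. Also $p\pi\le M^{2-\nu}\to0$.

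Let $\mathcal F=\{|T|_\infty>M/2\}$. This event requires $\delta\ne0$ or $|Z|_\infty>M/2$, so $P(\mathcal F)\le2p\pi$ for large $h$. Put $\zeta=E(x|T)$ and
$$
\Delta_{\mathcal F}=E(\zeta\zeta^T1_{\mathcal F})\preceq\mathrm{Cov}(\zeta).
$$
For unit $u$, we have $E\{(u^TU')^2|\delta\}\le4/3$ and $(u^TU')^2\le4p$. Hence
$$
u^T\Delta_{\mathcal F}u\le E\{(u^Tx)^21_{\mathcal F}\}\le2M^2\pi+3p\pi+8pP(|Z|_\infty>M/2)\le6M^2\pi. \tag{7.17}
$$

The cubes $Q_i=\{t:|t-M\theta_i|_\infty<D\sqrt p/2\}$ are disjoint, and $T\in Q_i$ implies $\mathcal F$. Consider $Y=\sum_ix_i1(T\in Q_i)$.

We have $Y=M$ if exactly one $\delta_i$ is nonzero, that value is $1$, and $|Z|_\infty<D\sqrt p/2$. This event has probability at least $p\pi/5$ for large $h$. The event $Y=-M$ requires two nonzero $\delta_i$ or $|Z|_\infty\ge M/2$, so it has probability $o(p\pi)$. In every other case $Y\ge-2\cdot1_{\mathcal F}$. Thus, for large $h$,
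$$
Mp\pi/6\le EY\le E(|\zeta|1_{\mathcal F})\le(2p\pi\,\mathrm{tr}\,\Delta_{\mathcal F})^{1/2}.
$$
It follows that $\mathrm{tr}\,\Delta_{\mathcal F}\ge pM^2\pi/72$. By (7.17), at least $p/864$ eigenvalues of $\Delta_{\mathcal F}$ are at least $M^2\pi/144$.

Choose $h\asymp j^{1/K}$ large enough that $p\ge864j$. Then $M^2\pi\asymp j^{-(\nu-2)(1/2+1/K)}$, and Lemma 7.1 completes the proof. ∎

**Proof of Lemma 7.1.** By (1.1), $E(x|y)=E\{E(x|T)|y\}$. This gives $\Delta\preceq\mathrm{Cov}\{E(x|T)\}$.

For the converse, partition $\mathbb R$ into $N$ intervals numbered $0,\ldots,N-1$. Let $g_k(t)$ be $N^{k-1}$ times the number of the interval containing $t$. The integer $J=\sum_kg_k(x^T\beta_k)$ identifies the product cell containing $T$. Along nested partitions generating the Borel sets, $E(x|J)\to E(x|T)$ in $L^2$.

Let $y=J+e$, with $e$ logistic of scale $\sigma$. As $\sigma\to0$, rounding $y$ recovers $J$ with probability tending to one. Hence $E(x|y)\to E(x|J)$ in $L^2$, and the eigenvalues converge.

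For fixed $\sigma$, the density of $y$ at $t$ is at least a constant times $e^{-|t|/\sigma}$. The conditional density given $J=a$ has logarithmic derivative $-\sigma^{-1}\tanh\{(t-a)/(2\sigma)\}$. Any two of these derivatives differ by $O(e^{-|t|/\sigma})$. So $P(J=a|y=t)$ has derivative $O(e^{-|t|/\sigma})$. Transforming $y$ by its distribution function proves the last statement. ∎

**Proof of Lemma 7.2.** *The partition.* Choose index sets $I_1,I_2,\ldots$ successively. At each step, take from the remaining $\theta_i$ a basis of their span with maximal volume. This is the barycentric spanner construction of Awerbuch and Kleinberg (2008). When no vectors remain, let $I_l$ be empty. Put $\Gamma_l=\sum_{i\in I_l}\theta_i\theta_i^T$.

By maximality, every vector remaining at step $l$ has coefficients in $[-1,1]$ in the basis $I_l$. Therefore
$$
\theta_i\theta_i^T\preceq K\Gamma_l\quad(i\in I_{l'}),\qquad\Gamma_{l'}\preceq K^2\Gamma_l\qquad(l'\ge l). \tag{7.18}
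$$
Set $A_0=I_1\cup\cdots\cup I_m$, and $A_a=\bigcup_{s\ge0}I_{m+a+2s}$ for $a=1,2$.

Fix $A=A_a$ and write $l=m+a$. Define disjoint index sets $J_s$ outside $A$, with associated matrices $\Omega_s$, by
$$
(J_s,\Omega_s)=(I_s,\Gamma_l)\quad(1\le s\le m),\qquad(J_{m+s},\Omega_{m+s})=(I_{l+2s-1},\Gamma_{l+2s})\quad(s\ge1).
$$
The matrix $\Gamma=\sum_s\Omega_s$ has range $\mathcal E$. By (7.18),
$$
\Omega_s\preceq K^2\sum_{i\in J_s}\theta_i\theta_i^T,\qquad\Omega_{s'}\preceq K^2\Omega_s\ \ (s'\ge s),\qquad\Omega_s\preceq\frac{K^2}m\Gamma. \tag{7.19}
$$
Give $\mathcal E$ the norm $|z|^2=z^T\Gamma^+z$, where $\Gamma^+$ is the Moore–Penrose inverse. For $i\in A$ we have $\theta_i\theta_i^T\preceq(K/m)\Gamma$, and $\sum_{i\in A}\theta_i\theta_i^T\preceq\Gamma$. The first two bounds in (7.1) follow.

*The event.* Let $b_i$ be the midpoint of the interval in (C2). Let $\xi_i$ have density
$$
f_i(t)=\tfrac{15}8R\{1-4R^2(t-b_i)^2\}^2
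$$
on that interval. By (C2), we may write $x_i=\varepsilon_i\xi_i+(1-\varepsilon_i)x_i'$, with all variables independent and $P(\varepsilon_i=1)=q_0=1/(2R^2)$. The score $Y_i=-f_i'(\xi_i)/f_i(\xi_i)$ has mean zero and variance at most $C$. Since $f_i$ vanishes at the endpoints, $EF'(\xi_i)=E\{F(\xi_i)Y_i\}$ for smooth $F$.

Call $J_s$ *smooth* if $\varepsilon_i=1$ for all $i\in J_s$. These events are independent, and each has probability at least $q_0^K$. Define
$$
\mathcal G_A=\Big\{\sum_{J_s\text{ smooth}}\Omega_s\succeq\tfrac12q_0^K\Gamma\Big\}.
$$
In coordinates where $\Gamma$ is the identity on $\mathcal E$, (7.19) gives $\sum_s\|\Omega_s\|_{\rm op}^2\le K^3/m$. Hoeffding's inequality, applied to each entry, gives $P(\mathcal G_A^c)\le Ce^{-cm}$.

*The derivatives.* Condition on $\varepsilon$, with $\mathcal G_A$ holding. Deal the smooth sets cyclically, in increasing order, into $k$ groups. Fix one group. From the $k$-th smooth set onward, each set has a member of this group among itself and its $k-1$ predecessors. Each member is used in this way at most $k$ times. By (7.19), for $k\le cm$,
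$$
K^2k\sum_{s\text{ in the group}}\Omega_s\succeq\Big(\tfrac12q_0^K-\frac{kK^2}m\Big)\Gamma\succeq c\Gamma.
$$
The first inequality in (7.19) now shows that the vectors of each group satisfy $\sum_i\theta_i\theta_i^T\succeq(c/k)\Gamma$.

Since $e_be_b^T\preceq\Gamma$, we can write $e_b=\sum_ic_{bi}\theta_i$ using only the indices of group $b$, with $\sum_ic_{bi}^2\le Ck$. Put $Z_b=\sum_ic_{bi}Y_i$. The groups are disjoint, so the $Z_b$ are conditionally independent, each with second moment at most $Ck$. Integrating by parts once in each group gives
$$
E\{\partial_{e_1}\cdots\partial_{e_k}g(t+S)\mid\varepsilon\}=E\{g(t+S)Z_1\cdots Z_k\mid\varepsilon\}.
$$
The Cauchy–Schwarz inequality yields (7.2). ∎
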